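# Only Maxima and Minima Strengthen the Calculus of Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-linear Bayesian networks obey $*$-separation, a strengthening of $d$-separation on which Sierau, Nowell and Ay recently built a stronger calculus of intervention. We ask which other structural equations support this calculus, and whether any support a different one. We answer both questions for every family of continuous tame functions of positive real variables, combined with arbitrary edge weights and hidden nodes. If some function in the family depends on two variables, there are exactly two possibilities. When the functions are all maxima, or all minima, of suitably increasing links, the valid conditional independences are those of $*$-separation. In every other case they are those of $d$-separation, and the hypotheses of the usual rules cannot be weakened. We also show that the loss of positivity which accompanies $*$-separation is unavoidable. Finally, the dichotomy is special to real-valued nodes: vector-valued mechanisms realize infinitely many intermediate criteria.

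## 1 INTRODUCTION

A structural causal model on a directed acyclic graph (DAG) computes each variable from its parents and from independent noise. Whatever functions it uses, $d$-separation implies conditional independence [Lauritzen et al., 1990]. The do-calculus [Pearl, 1995] and its version for policies, the $\sigma$-calculus [Correa and Bareinboim, 2020], rest on this fact.

Special functions can give more. The *max-linear Bayesian networks* (MLBNs) of Gissibl and Klüppelberg [2018] have equations

$$X_v=\bigvee_{u\in \mathrm{pa}(v)}c_{uv}X_u\vee\epsilon_v, \tag{1.1}$$

where $\vee$ denotes the maximum (and $\wedge$ will denote the minimum). Améndola et al. [2022] proved that in these models only paths with at most one collider carry dependence. This criterion is called $*$-separation. Sierau et al. [2026] turned it into a $\sigma^*$-calculus that identifies additional causal effects.

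That calculus is formulated for any model that is Markov to $*$-separation before and after intervention. Yet MLBNs are its only example, and their lack of positivity restricts the policies it can handle. This raises a question that, to our knowledge, has not been asked. *Which structural equations have a stronger separation criterion than $d$-separation, and which criteria occur?*

Earlier results treat particular classes. Completeness of $d$-separation is classical for Gaussian and discrete networks [Geiger and Pearl, 1990, Meek, 1995]. Boeken et al. [2026] show that faithfulness is typical among all Bayesian networks, and in several regular subclasses provided that they have a faithful member. On the other side stands the theorem for (1.1). These results do not locate the boundary between the two behaviours, which is delicate.

**Example 1.1.** Consider the Cassiopeia graph $1\to4\leftarrow2\to5\leftarrow3$, with $X_1,X_2,X_3$ independent, atom-free and of median $1$. Let $X_4=f(X_1,X_2)$ and $X_5=f(X_2,X_3)$. The independence $X_1\perp\!\!\!\perp X_3\mid X_4,X_5$ holds for $f=x\vee x'$. We will see that it survives a detection limit, $f=x\vee x'\vee1$, and nonlinear links such as $f=\sqrt{x}\vee\tanh x'$.

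It does not survive saturation, $f=(x\vee x')\wedge 1$. Given $X_4=X_5=1$, the events $\{X_1<1\}$ and $\{X_3<1\}$ each have probability $2/5$, while their intersection has probability $1/5$.

We fix a family $\mathcal F$ of mechanisms and consider all networks built from it, in the spirit of the dichotomy theorem of Schaefer [1978] for constraint satisfaction. Roughly, $\mathcal F$ is *tropical* if its members are all maxima, or all minima, of increasing one-variable links. Section 2.2 gives the precise definitions. Our main result is the following.

**Theorem 4.1.** *Suppose that some member of $\mathcal F$ depends on two of its arguments. The conditional independences valid in all $\mathcal F$-networks are exactly those of $*$-separation if $\mathcal F$ is tropical, and exactly those of $d$-separation otherwise.*

Thus $*$-separation is the only possible strengthening. Among homogeneous mechanisms it characterizes the max-linear ones, up to taking reciprocals. Two further results show what can be gained outside this setting.

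**Theorem 5.3.** *On arbitrary standard Borel spaces, a strictly positive model retains the Cassiopeia independence under policy interventions only if one of its two colliders induces no dependence at all.*

**Theorem 6.1.** *For every $k\ge1$, some family of vector-valued mechanisms has as its exact criterion that only paths with at most $k$ colliders carry dependence.*

Section 2 sets up the framework. Section 3 proves that tropical networks obey $*$-separation, and Section 4 proves the dichotomy. Section 5 treats interventions and positivity, Section 6 treats vector-valued nodes, and Section 7 discusses limitations. The longer proofs are in the appendices.

## 2 PRELIMINARIES

Throughout, $\mathcal G$ is a DAG and $A,B,K$ are disjoint sets of nodes. The remaining nodes may be hidden. We write $\mathrm{An}(K)$ for $K$ together with its ancestors, $\mathbb R_+=(0,\infty)$, and $\mathbf 1$ for a vector of ones.

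### 2.1 SEPARATION CRITERIA

A path is *$d$-connecting* given $K$ if its colliders lie in $\mathrm{An}(K)$ and its other nodes lie outside $K$.

**Definition 2.1.** For $k\in\{0,1,\dots,\infty\}$ we write $(A\perp_kB\mid K)$ if no $d$-connecting path from $A$ to $B$ given $K$ has at most $k$ colliders. Thus $\perp_1$ is $*$-separation $\perp_*$, and $\perp_\infty$ is $d$-separation $\perp_d$.

A node $u$ *feeds* $v$ if there is a directed path from $u$ to $v$, possibly trivial, whose nodes other than $v$ lie outside $K$. The next lemma adapts standard reductions (see Geiger and Pearl [1990]) so as to count colliders. It is proved in Appendix A.

**Lemma 2.2.**

(i) *Suppose that $u_0$ feeds a node of $A$, that $u_m$ feeds a node of $B$, and that $u_{i-1}$ and $u_i$ feed a common node of $K$ for each $i=1,\dots,m$. Then $(A\perp_mB\mid K)$ fails.*

(ii) *If $(A\perp_kB\mid K)$ fails, then $\mathcal G$ contains a* connecting tree *$T$. This consists of a $d$-connecting path $\pi$ from some $a\in A$ to some $b\in B$ with $m\le k$ colliders, and a directed* stem*, possibly trivial, from the $i$-th collider to a node $v_i\in K$. The stems are disjoint, each meets $\pi$ only in its first node, and $T\cap K=\{v_1,\dots,v_m\}$.*

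A connecting tree has $m+1$ nodes without parents in $T$, which we call its *tops*.

### 2.2 MECHANISMS AND NETWORKS

**Definition 2.3.** Fix an o-minimal expansion of the real field [van den Dries, 1998]. A *mechanism* is a continuous definable function $\mathbb R_+^d\to\mathbb R_+$. The *terms* of a family $\mathcal F$ of mechanisms are the functions obtained from the variables by repeatedly multiplying by positive constants (*weights*) and substituting into members of $\mathcal F$. The family is *interacting* if some member depends on at least two of its arguments.

Definability is a tameness condition. It covers all semialgebraic functions and all functions built from arithmetic, $\exp$, $\log$, $\vee$ and $\wedge$ [Wilkie, 1996]. Terms are again mechanisms. Substitution accounts for hidden nodes, since eliminating a hidden node with one child inserts its equation into that of the child.

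**Definition 2.4.** An *$\mathcal F$-network* on $\mathcal G$ is a system $X_v=g_v(X_{\mathrm{pa}(v)},\epsilon_v)$. Each $g_v$ is a term, which may ignore some arguments, and each $\epsilon_v$ is a finite list of *innovations*. All innovations are independent, positive and atom-free. The network is *regular* if all innovations have strictly positive densities and every $g_v$ depends on $\epsilon_v$.

**Definition 2.5.** A mechanism is of *max type* if
$$f(x)=a_1(x_1)\vee\dots\vee a_d(x_d)$$
for nondecreasing *links* $a_i:\mathbb R_+\to[0,\infty)$ such that
$$t<t'\ \text{ and }\ a_i(t)>\inf f\quad\Longrightarrow\quad a_i(t)<a_i(t').\tag{2.1}$$
It is of *min type* if its *dual* $1/f(1/x_1,\dots,1/x_d)$ is of max type. A family is *tropical* if all its members are of max type or all are of min type.

Taking reciprocals turns an $\mathcal F$-network into a network of the dual family with the same conditional independences. We may therefore pass to the dual whenever convenient.

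An innovation *feeds* $v$ if the node it belongs to does. Unrolling the equations and stopping at nodes of $K$ gives the following.

**Observation 2.6.** Each $X_v$ is a term in the innovations that feed $v$ and in those $X_j$, $j\in K$, that precede $v$ in a fixed topological order.

## 3 TROPICAL NETWORKS OBEY $*$-SEPARATION

The idea of asking which innovation attains each observed maximum comes from Wang and Stoev [2011] and Améndola et al. [2022]. The following lemma lets us use it without computing conditional distributions.

**Lemma 3.1.** *Let $(\epsilon_s)_{s\in S}$ be finitely many independent random elements, and let $Y$ be a finite vector with $Y_j=\bigvee_sa_{sj}(\epsilon_s)$, where the $a_{sj}\geq 0$ are measurable. For each $j$, let $H_j\subseteq S$ be a $Y$-measurable set that almost surely contains an $s$ with $a_{sj}(\epsilon_s)=Y_j$. Join two elements of $S$ if they lie in a common $H_j$. If almost surely no component of this graph meets both of the fixed sets $S_A$ and $S_B$, then $\epsilon_{S_A}\perp\!\!\!\perp\epsilon_{S_B}\mid Y$.*

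*Proof.* Let $S'$ be the union of the components that meet $S_A$, and let $L=\{j:H_j\subseteq S'\}$. The pair $(S',L)$ is a function of $Y$ with finitely many values. So it suffices to prove the independence conditionally on each event $\Omega=\{Y\in D\}$ of positive probability on which the pair is constant.

Put $U_j=\bigvee_{s\in S'}a_{sj}(\epsilon_s)$, $V_j=\bigvee_{s\notin S'}a_{sj}(\epsilon_s)$ and $Y^*=(U_L,V_{L^c})$. The two parts of $Y^*$ are functions of independent blocks, so $\epsilon_{S'}\perp\!\!\!\perp\epsilon_{S\setminus S'}\mid Y^*$. By hypothesis $Y=Y^*$ almost surely on $\Omega$. Hence, up to a null set,
$$\Omega=\{Y^*\in D\}\cap\{U_{L^c}\le Y^*_{L^c}\}\cap\{V_L\le Y^*_L\}.$$
The indicator of this event is a function of $(\epsilon_{S'},Y^*)$ times a function of $(\epsilon_{S\setminus S'},Y^*)$. Conditioning on it therefore preserves the independence given $Y^*$, and on it $Y^*=Y$. $\square$

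**Proposition 3.2.** *If $\mathcal F$ is tropical and $(A\perp_*B\mid K)$, then $X_A\perp\!\!\!\perp X_B\mid X_K$ in every $\mathcal F$-network.*

*Proof.* By duality we may assume that the members of $\mathcal F$ are of max type.

*Step 1: all terms are of max type.* Let $f=\bigvee_i a_i$, with $a_i(0):=\inf a_i$, and let $g_i=\bigvee_sb_{is}$. Then $F=f(g_1,\dots,g_d)$ has links $\bigvee_ia_i\circ b_{is}$. If $a_i(b_{is}(t))>\inf F$, then $b_{is}(t)>\inf g_i$ and $a_i(b_{is}(t))>\inf f$. Thus (2.1) is inherited.

Consequently $Y=X_K$ has coordinates $Y_j=\bigvee_sa_{sj}(\epsilon_s)$, where $s$ runs over the innovations. Let $\mu_j$ be the infimum of this term, and normalize the links so that $a_{sj}\ge\mu_j$. Call $j$ *raised* if $Y_j>\mu_j$. For $j$ not raised, let $H_j$ be any fixed singleton.

*Step 2: the sets $H_j$ for raised $j$.* Let $W_w$ be the set of raised $j$ with $a_{wj}(\epsilon_w)=Y_j$. Let $T_s$ be the set of raised $j$ for which some $t$ satisfies
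$$a_{sj}(t)=Y_j\quad\text{and}\quad a_{sj'}(t)\le Y_{j'}\ \text{ for all }j'\in K.$$
By (2.1), such a $t$ is the largest solution of these inequalities. It is therefore the same number $t_s\ge\epsilon_s$ for all $j\in T_s$. The set $T_s$ is a function of $Y$, and $W_s\subseteq T_s$.

Almost surely there are no $s,t,j,j'$ and $w\ne w'$ with
$$a_{sj}(t)=a_{wj}(\epsilon_w)>\mu_j\quad\text{and}\quad a_{sj'}(t)=a_{w'j'}(\epsilon_{w'})>\mu_{j'}.$$
Indeed, $\epsilon_w$ leaves at most one value for $t$, and hence at most one for the atom-free $\epsilon_{w'}$.

It follows that the nonempty sets $W_w$ partition the raised nodes, and that each $T_s$ lies within one of them. So they are exactly the maximal nonempty sets among the $T_s$, and the partition is $Y$-measurable. For $j\in W_w$ put $H_j=\{s:T_s=W_w\}$. This set is $Y$-measurable and contains $w$. Any two such sets are equal or disjoint.

*Step 3: every $s\in H_j$ feeds the first node $j_0$ of $W_w$.* Halve $\epsilon_w$. This strictly lowers $Y_{j_0}$ and changes no coordinate of $Y$ outside $W_w$. Now raise $\epsilon_s$ to $t_s$. This restores $Y_{j_0}$ and again changes no coordinate outside $W_w$. The second move alters $X_{j_0}$ while all earlier nodes of $K$ keep their values, so $s$ feeds $j_0$ by Observation 2.6.

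Let $S_A$ and $S_B$ be the sets of innovations feeding $A$ and $B$. By Steps 2 and 3 and Lemma 2.2(i), a component meeting both would contradict $(A\perp_*B\mid K)$. Lemma 3.1 and Observation 2.6 finish the proof. $\square$

## 4 THE DICHOTOMY

**Theorem 4.1.** *Let $\mathcal F$ be interacting. Put $k=1$ if $\mathcal F$ is tropical and $k=\infty$ otherwise. For every DAG $\mathcal G$ and all disjoint $A,B,K$, the following are equivalent:*

(i) $(A\perp_kB\mid K)$;

(ii) *$X_A\perp\!\!\!\perp X_B\mid X_K$ in every $\mathcal F$-network on $\mathcal G$;*

(iii) *$X_A\perp\!\!\!\perp X_B\mid X_K$ in every regular $\mathcal F$-network on $\mathcal G$.*

The proof looks for three local patterns among the terms, modelled on $x+x'$, $x\vee x'$ and $x\wedge1$. Weights can move any point to $\mathbf 1$, so we place the patterns there. Below, $z$ denotes a possibly empty list of further arguments.

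**Definition 4.2.** A *blend* is a term $h(x,x',z)$ that is $C^1$ near $\mathbf 1$, with $\partial_xh(\mathbf 1)\ne0$ and $\partial_{x'}h(\mathbf 1)\neq0$.

A *corner* is a term $h(x,x',z)$ that equals $\alpha(x)\vee\beta(x')$ near $\mathbf 1$, where $\alpha$ and $\beta$ are $C^1$ with positive derivatives and $\alpha(1)=\beta(1)=1$.

A point is *flat* for a term $g(x,z)$ if $g$ does not depend on $x$ on some box around it. The term is a *cap* if, for some $\delta>0$, the point $(x,\mathbf 1)$ is flat for $1<x<1+\delta$, and $g(x,\mathbf 1)\ne g(1,\mathbf 1)$ for $1-\delta<x<1$.

We say that $\mathcal F$ *realizes* a connecting tree $T$ if some regular $\mathcal F$-network on $T$, in which each top is a single innovation, makes $X_a$ and $X_b$ dependent given $X_{T\cap K}$. The next four lemmas are proved in Appendix B.

**Lemma 4.3.** *A family with a blend realizes every connecting tree.*

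**Lemma 4.4.** *If $\mathcal F$ is interacting and has no blend, then $\mathcal F$ or its dual has a corner.*

**Lemma 4.5.** *A family with a corner realizes every connecting tree with at most one collider. If it also has a cap and no blend, it realizes every connecting tree.*

**Lemma 4.6.** *If $\mathcal F$ has a corner, no blend and no cap, then all its members are of max type.*

*Proof of Theorem 4.1.* Statement (i) implies (ii) by Proposition 3.2 when $k=1$, and by the soundness of $d$-separation when $k=\infty$. Clearly (ii) implies (iii).

Suppose that (i) fails, and take a connecting tree $T$ with at most $k$ colliders. It suffices to realize $T$, since we can put $X_v=\epsilon_v$ outside it.

If $\mathcal F$ is tropical, it has no blend, since otherwise Lemma 4.3 would contradict Proposition 3.2 on the Cassiopeia graph. Lemmas 4.4 and 4.5 then realize $T$.

Now let $\mathcal F$ be non-tropical. If it has a blend, Lemma 4.3 applies. Otherwise, after passing to the dual if necessary, it has a corner by Lemma 4.4. It then has a cap by Lemma 4.6, and Lemma 4.5 applies. $\square$

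Mechanisms that are homogeneous of degree one are a natural class for extremes [Routh and Bai, 2026]. If such an $f$ is of max type, its links $a_i(t)=\inf\{f(x):x_i=t\}$ are linear. This gives a converse to the theorem of Améndola et al. [2022].

**Corollary 4.7.** *Let $\mathcal F$ be an interacting family of homogeneous mechanisms. If some conditional independence beyond $d$-separation holds in all regular $\mathcal F$-networks on some DAG, then the members of $\mathcal F$ are all max-linear or all min-linear.*

For example, $d$-separation is complete for the $\ell^p$-norm with any finite $p$, for the median, and for $\{\vee,\wedge\}$. It is also complete once multiplicative noise is added to the maximum, as in Buck and Klüppelberg [2021].

## 5 CONSEQUENCES FOR THE CALCULUS

### 5.1 THE RULES

An *exchange* $\sigma_Z$ replaces the laws of the innovations at the nodes of $Z$ by equivalent laws. This is the type of policy singled out by Sierau et al. [2026, Section 6.1]. It produces another $\mathcal F$-network with the same graph and the same null sets.

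Let $\mathcal G_{\underline Z}$ be $\mathcal G$ without the edges out of $Z$, and let $\mathcal G_{\overline{Z(B)}}$ be $\mathcal G$ without the edges into $Z\setminus\mathrm{An}(B)$. For disjoint $A,B,Z$, the three rules read as follows.

1. $P(X_A\mid X_Z,X_B)=P(X_A\mid X_B)$ if $(A\perp Z\mid B)$ in $\mathcal G$.
2. $P(X_A\mid X_Z,X_B;\sigma_Z)=P(X_A\mid X_Z,X_B)$ if $(A\perp Z\mid B)$ in $\mathcal G_{\underline Z}$.
3. $P(X_A\mid X_B;\sigma_Z)=P(X_A\mid X_B)$ if $(A\perp Z\mid B)$ in $\mathcal G_{\overline{Z(B)}}$.

**Corollary 5.1.** *If $\mathcal F$ is tropical, the three rules hold with $\perp_*$. If $\mathcal F$ is interacting and not tropical, the equality in a rule holds for all regular $\mathcal F$-networks on $\mathcal G$ and all exchanges only if its hypothesis holds with $\perp_d$.*

*Proof.* Rule 1 is covered by Proposition 3.2 and Theorem 4.1. For the others we use the augmented graph of Pearl [1995]. Let $\mathcal G^+$ display each innovation of a node $z\in Z$ as a new root $e\to z$, and let $E$ be the set of new roots. Put $K=B\cup Z$ for Rule 2 and $K=B$ for Rule 3.

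An exchange multiplies the joint law by a positive density $w(X_E)$. It thus turns $\mathbb E[\varphi(X_A)\mid X_K]$ into
$$\mathbb E[\varphi(X_A)w\mid X_K]\,/\,\mathbb E[w\mid X_K].$$
So the equality in the rule follows from $X_A\perp\!\!\!\perp X_E\mid X_K$. Conversely, if the equality holds for all $w$ proportional to $1+1_C(X_e)$, then $X_A\perp\!\!\!\perp X_e\mid X_K$.

*Tropical case.* By Proposition 3.2, it suffices to show that a $*$-connecting path from $E$ to $A$ given $K$ violates the hypothesis. Let $z$ be the last node of the path in $Z$, and let $\pi'$ be the part from $z$ to $A$.

For Rule 2, $z$ is the only collider. So $\pi'$ begins with an edge into $z$, has no collider, and is connecting given $B$ in $\mathcal G_{\underline Z}$.

For Rule 3, the surgery preserves $\mathrm{An}(B)$, and the only edge of $\pi'$ it could remove is a first edge into $z$. If there is such an edge, then $z$ is a collider or an ancestor of an earlier collider. Hence $z\in \mathrm{An}(B)$ and the edge remains.

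*Non-tropical case.* Take a $d$-connecting path from some $z\in Z$ to $A$ given $B$ in the cut graph, and prepend $e\to z$. For Rule 2, the path meets $Z$ only in $z$, which becomes a collider. For Rule 3, $z$ becomes either a non-collider or a collider in $\mathrm{An}(B)$. In both cases $e$ is $d$-connected to $A$ given $K$.

The proof of Theorem 4.1 now gives a regular network on $\mathcal G^+$ in which $X_e$ and $X_A$ are dependent given $X_K$, and in which the new roots are single innovations. Absorbing these roots into their children gives the required network on $\mathcal G$. $\square$

**Remark 5.2.** We did not deduce the tropical case from Sierau et al. [2026, Theorem 4.1], because the $*$-Markov property of two fixed laws does not by itself imply Rule 3. In the Cassiopeia graph, let $X_4=X_1+X_2+\epsilon_4$ and $X_5=X_2+X_3+\epsilon_5$, with $X_2,X_3,\epsilon_4,\epsilon_5$ independent standard normal. Under $do(X_1=x_1)$ the law is $*$-Markov, since $X_1$ is constant. Yet
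$$\mathbb E[X_3\mid X_4,X_5]=(2X_5-X_4+x_1)/5$$
depends on $x_1$. Some further hypothesis is needed, and Corollary 5.1 places it on the mechanisms.

### 5.2 POSITIVITY CANNOT BE KEPT

The next result assumes neither tameness nor any closure property.

**Theorem 5.3.** *Consider a Bayesian network on the Cassiopeia graph with standard Borel state spaces. Let $X_4$ and $X_5$ have strictly positive conditional densities, with respect to $\sigma$-finite measures, given their parents. Suppose that $X_1\perp\!\!\!\perp X_3\mid X_4,X_5$ whenever the law $\mu$ of $X_2$ is replaced by an equivalent law. Then $X_1\perp\!\!\!\perp X_2\mid X_4$ or $X_2\perp\!\!\!\perp X_3\mid X_5$.*

*Proof.* By positivity, the law of $(X_2,X_4,X_5)$ is equivalent to the product of its marginals. In particular, the conditional law $\pi_y$ of $X_2$ given $(X_4,X_5)=y$ is equivalent to $\mu$ for almost every $y$.

Let $\varphi$ and $\psi$ range over the indicators of countable generating algebras. Put
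$$u(X_2,X_4)=\mathbb E[\varphi(X_1)\mid X_2,X_4],\qquad v(X_2,X_5)=\mathbb E[\psi(X_3)\mid X_2,X_5],$$
$$\Delta_y(t,t')=\big(u(t,y_4)-u(t',y_4)\big)\big(v(t,y_5)-v(t',y_5)\big).$$
We have $(X_1,X_4)\perp\!\!\!\perp(X_3,X_5)\mid X_2$. So when $\mu$ is reweighted by $w$, the vanishing of the conditional covariance of $\varphi(X_1)$ and $\psi(X_3)$ reads
$$\iint w(t)w(t')\Delta_y(t,t')\,\pi_y(dt)\,\pi_y(dt')=0\quad\text{for almost every }y.$$
Take $w=1+\theta1_C+\theta'1_{C'}$ and form the alternating sum over $\theta,\theta'\in\{0,1\}$. This shows that $\Delta_y$ integrates to zero over $C\times C'$. Letting $C,C'$ range over a countable generating algebra, we get $\Delta_y=0$ almost everywhere for $\mu\otimes\mu$.

Consider the image of $\mu$ under $t\mapsto(u(t,y_4),v(t,y_5))$. Any two points of its support share a coordinate, so the support lies on a horizontal or a vertical line. Hence one of the two functions is $\mu$-almost everywhere constant.

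Let $N_4$ be the set of $y_4$ for which $u(\cdot,y_4)$ is not almost everywhere constant for some $\varphi$, and define $N_5$ likewise. We have shown that $N_4\times N_5$ is null. So one of the factors is null, which gives the corresponding independence. $\square$

## 6 INTERMEDIATE CRITERIA FOR VECTOR-VALUED NODES

Now let nodes take values in $\mathbb R_+^n$. Weights act coordinatewise, and innovations are independent random vectors with Lebesgue densities.

**Theorem 6.1.** *For every $k\ge1$ there is a finite family $\mathcal F_k$ of continuous semialgebraic mechanisms on $\mathbb R_+^{3k+1}$ such that $X_A\perp\!\!\!\perp X_B\mid X_K$ holds in all $\mathcal F_k$-networks on $\mathcal G$ if and only if $(A\perp_kB\mid K)$.*

*Proof.* Call the coordinates $x_0,\dots,x_k$ of a state its *input part*. For $i=1,\dots,k$, let $f_i(x,x')$ have input part $\mathbf 1$, and let its remaining $2k$ coordinates be
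$$x_0,\dots,x_{i-2},\quad x'_0,\dots,x'_{i-1},\quad (1/x_{i-1})\vee x'_i,$$
padded with ones. Let $\mathcal F_k=\{f_1,\dots,f_k\}$. The $f_i$ read only input parts and return constant input parts. So, up to weights, every term is a variable or some $f_i$ applied to variables or constants.

*Soundness.* Observing $X_K$ amounts to observing an initial segment of each innovation $\epsilon_s$, of length $p_s$ say, together with some maxima of the displayed form. Condition on the segments. The unrevealed parts remain independent and absolutely continuous. Let $\zeta_s$ be the first unrevealed coordinate of $\epsilon_s$, if there is one.

Each observed maximum now either involves at most one innovation, and is given a singleton $H_j$, or is a *contest from $u$ to $w$*:
$$C_j=(c/\zeta_u)\vee c'\zeta_w,\qquad p_w=p_u+1\le k.$$
A contest gives a lower bound on $\zeta_u$ and an upper bound on $\zeta_w$. Its winner attains its own bound.

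Compare $j$ with a contest $j'$ from some $u'\ne u$ to $w$. If $j'$ gives a smaller upper bound, then $u$ wins $j$. If it gives the same bound, then almost surely $w$ wins $j$. Otherwise that bound would equal $c/(c'\zeta_u)$, which is atom-free and independent of $C_{j'}$. Symmetric statements hold for contests from $u$ to some $w'\neq w$.

If one of these comparisons identifies the winner, let $H_j$ be that singleton. Otherwise let $H_j=\{u,w\}$. In the graph of Lemma 3.1, each $s$ then has at most one neighbour at level $p_s-1$ and at most one at level $p_s+1$. The components are therefore paths with at most $k$ edges.

Adjacent innovations $u,w$ feed a common node of $K$. To see this, apply Observation 2.6 to the first node of $K$ that contains a contest from $u$ to $w$. It is not a copy of an earlier node of $K$, so it has the form $f_i(\cdot,\cdot)$. The input part of any node of $K$ is constant or fully revealed. Hence both arguments are feeding innovations, namely $u$ and $w$. Lemmas 2.2(i) and 3.1 now give soundness.

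*Completeness.* Take a connecting tree with $m\le k$ colliders. Let its tops be innovations $\epsilon_0,\dots,\epsilon_m$ whose coordinates are independent with positive densities. The $i$-th collider applies $f_i$ to its two parents in the order of the path, and the other nodes of the tree copy their parent. Outside the tree put $X_v=\epsilon_v$. The case $m=0$ is clear, so let $m\geq1$.

Let $\zeta_i$ be coordinate $i$ of $\epsilon_i$. Then $X_K$ consists of the numbers $C_i=(1/\zeta_{i-1})\vee\zeta_i$ and of variables independent of all the $\zeta_i$. It therefore suffices to refute $\zeta_0\perp\!\!\!\perp\zeta_m\mid C$. Put
$$E_0=\{1/\zeta_0<C_1\},\qquad E_m=\{\zeta_m<C_m\}.$$
If all $\zeta_i>1$, then $E_0$ holds and $C=(\zeta_1,\dots,\zeta_m)$. If all $\zeta_i<1$, then $E_m$ holds and $C=(1/\zeta_0,\dots,1/\zeta_{m-1})$. So both events have positive conditional probability at Lebesgue-almost every value of $C$ in $(1,\infty)^m$.

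On $E_0\cap E_m$, however, $m$ contests are won by $m-1$ innovations, which confines $C$ to a Lebesgue null set. The two events are therefore conditionally dependent. $\square$

## 7 CONCLUDING REMARKS

For real-valued nodes, $*$-separation is the only alternative to $d$-separation, and tropical mechanisms are its only source. It tolerates nonlinear links and detection limits, but it is lost under smoothing of the maximum or saturation.

### 7.1 PRACTICAL LIMITATIONS

Theorem 4.1 concerns classes closed under weights and substitution. Its witnesses may use composite equations, and they refute one independence at a time. A fixed non-tropical model can still have additional independences.

The positive half of Corollary 5.1 covers exchanges of innovations only. The negative half concerns the three rules, and does not exclude identification by parametric means such as linear instruments. The witnesses in Theorem 6.1 contain deterministic nodes.

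### 7.2 OUTLOOK

We do not know whether Theorem 4.1 extends to all locally Lipschitz mechanisms, for which flat points need not exist. It is also open whether the criteria $\perp_k$ all occur in one fixed dimension, and which other criteria vector-valued mechanisms can produce.

## A PROOF OF LEMMA 2.2

Call a walk *open* if its colliders lie in $\mathrm{An}(K)$ and its other nodes lie outside $K$. Deleting the loop between two occurrences of a node $v$ keeps a walk open and does not increase its number of colliders. This is immediate unless $v$ becomes a collider while neither old occurrence was one. In that case both end edges of the loop point out of $v$, so the loop contained a collider descending from $v$. Thus every open walk yields a $d$-connecting path with no more colliders.

(i) If $u_i\in K$, then $0<i<m$ and $u_i$ feeds only itself. So $u_{i-1}$ and $u_{i+1}$ both feed $u_i$, and we may drop $u_i$ from the list. Once no $u_i$ lies in $K$, the feeding paths concatenate to an open walk with at most $m$ colliders.

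(ii) Choose $\pi$ with the fewest colliders, and as stems choose shortest directed paths to $K$.

Suppose that the stem of a collider $c$ meets $\pi$ in a node $v\ne c$. Replace the part of $\pi$ between $c$ and $v$ by that piece of the stem. The resulting walk is open, and $c$ is no longer a collider. If $v$ has newly become one, then the removed part contained a further collider, since otherwise it would be directed from $v$ to $c$ and close a cycle. So the number of colliders has dropped, a contradiction.

If two stems meet, rerouting through them removes at least two colliders and creates one. This is again a contradiction. $\square$

## B PROOFS OF THE LEMMAS IN SECTION 4

For a connecting tree, write $R_0,\dots,R_m$ for the values of the tops in order, and put $Y_i=X_{v_i}$.

To realize the tree, it suffices to find terms that depend on their innovations, and absolutely continuous innovations, such that $X_a$ and $X_b$ are dependent given $Y$. Indeed, a conditional independence that holds along a sequence of laws converging in total variation also holds in the limit [Lauritzen, 2024, Theorem 1]. The dependence therefore persists when a sufficiently small multiple of a positive density is mixed into each innovation law.

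### B.1 PROOF OF LEMMA 4.3

Normalize the blend so that $h(\mathbf 1)=1$. A node with one parent $u$ computes $h(X_u,\cdot\,,\cdot)$. A collider with parents $u,u'$ computes $h(h(X_u,X_{u'},\cdot),\cdot\,,\cdot)$. The dots stand for fresh innovations, which we collect in one vector $z$. Each of these terms depends on its innovations.

Near $(R,z)=\mathbf 1$ we have
$$X_a=\varphi_0(R_0,z),\qquad Y_i=\varphi_i(R_{i-1},R_i,z),\qquad X_b=\varphi_{m+1}(R_m,z),$$
where each $\varphi_i$ is $C^1$ with nonzero derivatives in the displayed tops. The two maps sending $(R,z)$ to $(X_a,Y,z)$ and to $(Y,X_b,z)$ thus have invertible Jacobians at $\mathbf 1$. They are diffeomorphisms on a neighbourhood of a small closed cube centred there. Let $R$ be uniform on its factor of that cube, and let $z$ be uniform on a cube of small side $\eta$ centred at $\mathbf 1$.

There is a constant $C$, independent of $\eta$, with two properties. First, configurations with the same $(X_a,Y)$ have values of $X_b$ within $C\eta$ of each other, so that
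$$|X_b-\mathbb E[X_b\mid X_a,Y]|\le C\eta.$$
Second, $(Y,X_b)$ lies in a fixed bounded set and has density at most $C$. This holds conditionally on each $z$, and hence unconditionally.

Under conditional independence, the displayed expectation is a function of $Y$. Then $(Y,X_b)$ lies almost surely in a set of volume $O(\eta)$, which contradicts the density bound for small $\eta$. $\square$

### B.2 TERMS OF A FAMILY WITHOUT BLENDS

We use the following standard facts [van den Dries, 1998, Chapters 3 and 7]. A definable function is $C^1$ on a dense open set. A definable set with empty interior is Lebesgue null, and is finite if it lies in $\mathbb R$. A definable planar set with finite horizontal and vertical sections is, over each interval of a suitable finite partition of the first axis, a finite disjoint union of graphs of $C^1$ functions with nonvanishing derivative.

Suppose that $\mathcal F$ has no blend, and let $f$ be a term. Let $U_0$ be the set of points near which $f$ is constant. For $i\ge1$, let $U_i$ be the set of points near which $f$ is a $C^1$ function of $x_i$ alone with nonzero derivative. These sets are open, definable and disjoint. Their union is dense, because wherever $f$ is $C^1$ at most one partial derivative is nonzero.

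Call an axis-parallel line *good* if all but finitely many of its points lie in this union. By Fubini's theorem, almost all such lines are good. Arguing along good lines and using continuity, we obtain two facts. If $U_i$ is empty, then $f$ does not depend on $x_i$. If $\partial_if>0$ throughout $U_i$, then $f$ is nondecreasing in $x_i$.

### B.3 PROOF OF LEMMA 4.4

Let $f\in\mathcal F$ depend on at least two arguments. The definable set $f(U_0)$ is countable, hence finite. For $i\geq1$, the definable set
$$\Gamma_i=\{(f(x),x_i):x\in U_i\}$$
is a countable union of graphs of strictly monotone functions, so its sections are finite. There is therefore a finite set $\Lambda\supseteq f(U_0)$ such that, over each interval of $\mathbb R_+\setminus\Lambda$, each $\Gamma_i$ consists of finitely many disjoint $C^1$ branches $\gamma$ with $\gamma'\neq0$.

Let $f(x)\notin\Lambda$. By density and continuity, $x_i=\gamma_i(f(x))$ for at least one $i$ and some branch $\gamma_i$ of $\Gamma_i$. Let $I$ be the set of all such $i$; for each of them the branch is unique. Use $t_i=\gamma_i^{-1}(x_i)$, $i\in I$, as local coordinates.

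Branch equations that fail at $x$ also fail nearby. So at each point of a small cube around $x$, the value of $f$ is one of the $t_i$. By continuity the same index is selected throughout each convex region on which the $t_i$ have a fixed strict order. There are two alternatives.

(a) All regions select the same index $i$. Then $x\in U_i$.

(b) Two regions that differ by an adjacent transposition select indices $i\ne j$. By continuity their common wall is $t_i=t_j$. Near an interior point of that wall, $f$ equals $t_i\vee t_j$ or $t_i\wedge t_j$.

Suppose that (b) never occurs. If $f$ depends on $x_i$, choose $x\in U_i$ with $f(x)\notin\Lambda$. In the hyperplane $\{x':x_i'=x_i\}$, the set of points of $U_i$ at which $f=f(x)$ is open. It is also closed: by (a), a limit point lies in some $U_j$, and $j=i$ because these sets are open and disjoint. So the whole hyperplane lies in $U_i$. Two such hyperplanes for different indices intersect, which is a contradiction.

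Hence (b) occurs. After rescaling, and passing to the dual if necessary, we have a term equal to $\alpha(x)\vee\beta(x')$ near $\mathbf 1$, with $\alpha(1)=\beta(1)=1$ and nonzero derivatives.

If $\alpha$ is decreasing, rescale at a nearby point where $\alpha>\beta$. This gives a term that near $\mathbf 1$ is a decreasing diffeomorphism of $x$ alone, fixing $1$. Substituting it for $x$ makes $\alpha$ increasing. The same applies to $\beta$. $\square$

### B.4 PROOF OF LEMMA 4.5

Let $h$ be a corner. Fix $p>1$ close to $1$, and define the *relay*
$$\rho(x,x',z)=h(px,x',z)/\alpha(p).$$
Near $\mathbf 1$ it equals $\alpha(px)/\alpha(p)$, an increasing diffeomorphism of $x$ alone that fixes $1$. It nevertheless depends on $x'$ for each $x$ near $1$, since $\beta(x')$ can exceed $\alpha(px)$.

Every node of the tree with one parent applies $\rho$ to that parent. Every collider applies $\rho$ to a *gate*, specified below. The remaining arguments of $\rho$, and the arguments $z$ of $h$ in a gate, are fresh innovations, uniform on a small cube around $\mathbf 1$.

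*At most one collider.* Use $h$ as the gate and keep the tops near $1$. Then $X_a$ and $X_b$ are strictly increasing functions of $R_0$ and $R_m$, which settles $m=0$.

For $m=1$, the variable $Y_1$ is a strictly increasing function of $U\vee V$, where $U$ and $V$ are the images of $R_0$ and $R_1$ under increasing diffeomorphisms fixing $1$. Choose the laws of the tops so that $U$ and $V$ are uniform on the same small interval. Given $Y_1$, the events $\{U<U\vee V\}$ and $\{V<U\vee V\}$ are determined by $X_a$ and $X_b$ respectively. They are disjoint and each has conditional probability $1/2$, so they are dependent.

*Any number of colliders.* Now assume that there is no blend, and let $g$ be a cap with parameter $\delta$. We make each top carry one bit and each gate compute a disjunction.

*Step 1: bits.* Choose $\delta_0>0$ so that $\alpha(1+\delta_0)<1+\delta$ and the corner formula holds near $[1-\delta_0,1+\delta_0]\times\{\mathbf 1\}$. Let each $R_i$ be uniform on $[1-2\eta,1-\eta]\cup[1+\eta,1+2\eta]$, and let $\xi_i$ be the indicator of $R_i>1$. For small $\eta$ there is $\kappa>0$ such that every non-collider on $\pi$ takes its value in
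$$I_0=[1-\delta_0,1-\kappa]\quad\text{or}\quad I_1=[1+\kappa,1+\delta_0],$$
according to the bit of its top. In particular, $X_a$ determines $\xi_0$ and $X_b$ determines $\xi_m$.

*Step 2: a term that sees only the bit.* For $c<1$ put
$$q(x,\omega)=g\big(c\,h(x,x',z),z'\big),\qquad\omega=(x',z,z').$$
If $c$ is close to $1$, then $c\,\alpha(I_1)\subset(1,1+\delta)$. The point $(x,\mathbf 1)$ is then flat for $q$ when $x\in I_0$, because of $h$, and when $x\in I_1$, because of $g$. By compactness,
$$q(x,\omega)=b_\xi(\omega)\qquad\text{for }x\in I_\xi\text{ and }\omega\text{ near }\mathbf 1.$$
The values $b_0(\mathbf 1)=g(c,\mathbf 1)$ and $b_1(\mathbf 1)=g(1,\mathbf 1)$ differ, and their ratio tends to $1$ as $c\uparrow1$. Exchanging the names of the bit values if necessary, assume that $b_0(\mathbf 1)<b_1(\mathbf 1)$.

By Appendix B.2, there are points $\omega^*$ arbitrarily close to $\mathbf 1$ near which $b_1$ is either constant or a diffeomorphism of a single coordinate. Fix one and divide $q$ by $b_1(\omega^*)$. On a small box $Q$ around $\omega^*$ we then have, for some $\theta<1$,
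$$\alpha(b_0)\vee\beta(b_0)<\theta<\alpha(b_1)\wedge\beta(b_1).$$
Choosing $c$, $\omega^*$ and $Q$ in this order keeps $b_0$ and $b_1$ as close to $1$ on $Q$ as the corner and the relays require.

*Step 3: the gate.* At the $i$-th collider use the gate $h(q(X_u,\omega),q(X_{u'},\omega'),z)$, with fresh $\omega,\omega'$ uniform on $Q$. Then $Y_i$ is a strictly increasing function of
$$G_i=\alpha\big(b_{\xi_{i-1}}(\omega)\big)\vee\beta\big(b_{\xi_i}(\omega')\big).$$
Let $P_{\xi\xi'}$ be the law of $G_i$ given the two bits. The law $P_{00}$ is concentrated below $\theta$, while $P_{10}$ and $P_{01}$ are concentrated above it. The latter two are either both the point mass at $1$, or both have densities that are positive near $1$. So they are not mutually singular.

Let $M(y)$ be the $2\times2$ matrix of densities of the $P_{\xi\xi'}$ with respect to their sum $\lambda$. On a set $D$ with $\lambda(D)>0$ we have
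$$\det M(y)=-M_{01}(y)M_{10}(y)\ne0.$$
The joint density of $(\xi_0,\xi_m,G_1,\dots,G_m)$ is
$$2^{-m-1}\big(M(y_1)\cdots M(y_m)\big)_{\xi_0\xi_m}.$$
This matrix has rank two on $D^m$, whereas $\xi_0\perp\!\!\!\perp\xi_m\mid Y$ would force rank at most one almost everywhere. $\square$

### B.5 PROOF OF LEMMA 4.6

Let $h$ be a corner and let $f\in\mathcal F$.

*Step 1: $f$ is nondecreasing.* Otherwise, by Appendix B.2, rescaling $f$ gives a term $\chi(x,z)$ that near $\mathbf 1$ is a strictly decreasing function of $x$ alone, fixing $1$. Then $h(\chi(x,z),x',z')$ is a cap, which is excluded.

*Step 2: if $f$ is constant on an interval of a good line, it has the same value everywhere to the left of that interval.* Let the line have direction $i$. If the claim fails, the maximal interval of constancy has a left endpoint $t_0>0$. The values to the left of $t_0$ are strictly smaller. The points just to its right lie in sets $U_j$ with $j\neq i$, so they are flat in $x_i$. Rescaling gives a cap, which is again excluded.

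*Step 3: $f$ is a maximum of links.* Fix $0<\lambda<1$. For $I\subseteq\{1,\dots,d\}$, let $x^I$ be $x$ with the coordinates outside $I$ multiplied by $\lambda$.

Almost every point lies in some $U_l$ and on $d$ good lines. Given $i\ne j$, at least one of the two differs from $l$. By Step 2, lowering that coordinate leaves $f$ unchanged. Together with monotonicity and continuity, this gives
$$f(x^I)=f(x^{I\setminus\{i\}})\vee f(x^{I\setminus\{j\}})$$
for all $x$ and all distinct $i,j\in I$. By induction, $f(x)=\bigvee_if(x^{\{i\}})$. Letting $\lambda\to0$ gives
$$f(x)=\bigvee_ia_i(x_i),\qquad a_i(t)=\inf\{f(x):x_i=t\}.$$

*Step 4: the links satisfy (2.1).* Suppose that $a_i(t)=a_i(t')=y>\inf f$ with $t<t'$. Choose $x$ with $f(x)<y$, and a good line in direction $i$ whose other coordinates lie below those of $x$. On this line $f$ equals $y$ throughout $[t,t']$. At the coordinate value $x_i$, which is less than $t$, it is smaller than $y$. This contradicts Step 2. $\square$
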